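\documentclass[12pt]{scrartcl}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algorithm}{Algorithm}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\renewcommand{\d}{\mathrm{d}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\essinf}{ess\,inf}

\title{On sorting Metropolis--Hastings proposals into an independent sample}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rudolf and Sprungk showed that reweighting the proposals of a
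Metropolis--Hastings (MH) chain removes the autocorrelation from the asymptotic
variance. We show that the dependence itself can be removed. Each proposal
receives a random key, computed from the past of the run without any further
evaluation of the unnormalized target density. Listed by increasing key, the
proposals are exactly independent and exactly distributed according to the
target, for every starting point. The keys form an independent Poisson process
whose rate is the normalizing constant. Under a tail condition, the first $m$
members of this sample appear within $(1+o(1))\,m/c_*$ steps. The explicit
constant $c_*$ is at least the smallest acceptance probability, and it can be
positive for chains without a spectral gap. No rule for selecting proposals has
a better constant, even if it knows the target completely. We also prove
optimality uniformly in the length of the run, give explicit bounds in which the
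relaxation time enters additively, and construct a perfect sampler with the
optimal rate. The sample size at which the rate sets in grows quickly with the
dimension, and we show that no selection rule avoids this.
\end{abstract}

\section{Introduction}

\emph{Motivation.}
Let $\mu$ be a probability measure on a standard Borel space $(G,\mathcal G)$
of the form
\[
 \mu(\d y)=\frac{\rho(y)}{Z}\,\mu_0(\d y),
\]
where $\mu_0$ is $\sigma$-finite, $\rho\colon G\to[0,\infty)$ can be evaluated,
and $Z\in(0,\infty)$ is unknown. At its current state $X_k$, the
Metropolis--Hastings (MH) algorithm draws a proposal $Y_k$ from a density
$p(X_k,\cdot)$, evaluates $\rho(Y_k)$, and decides whether to move. The
resulting states are dependent and are biased by the starting point. The usual
way to imitate an independent sample is to keep one state per mixing time. The
outcome is only approximate, and the mixing time is paid again for every point.

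Rudolf and Sprungk \cite{RS20} compared the path average
$S_n(f)=\frac1n\sum_{k\le n}f(X_k)$ with
\[
 A_n(f)=\frac{\sum_{k\le n}\bar\rho(X_k,Y_k)f(Y_k)}{\sum_{k\le n}\bar\rho(X_k,Y_k)},
 \qquad \bar\rho(x,y)=\frac{\rho(y)}{p(x,y)} .
\]
Unlike the asymptotic variance $\sigma_S^2(f)$ of $S_n(f)$, that of $A_n(f)$,
\[
 \sigma_A^2(f)=\int_G\int_G (f(y)-\E_\mu(f))^2\,
 \frac{\bar\rho(x,y)}{Z}\,\mu(\d y)\,\mu(\d x),
\]
has no autocorrelation term. This suggests a stronger question. Do the proposals
contain an independent sample from $\mu$? If so, how large is it, and can it be
identified from the quantities that the algorithm has already computed?

\emph{Main Result.}
Let $E_1,E_2,\dots$ be independent standard exponential variables, independent
of the run. Give the $k$th proposal, whether accepted or rejected, the
\emph{key}
\begin{equation}\label{eq:key}
 T_k:=\frac{W_k(Y_k)}{\rho(Y_k)},\qquad W_k(y):=\sum_{j=1}^k E_j\,p(X_j,y),
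\end{equation}
with $T_k:=\infty$ if $\rho(Y_k)=0$. In terms of the weights above,
$T_k=\sum_{j\le k}E_j/\bar\rho(X_j,Y_k)$. Define the \emph{yield}
\begin{equation}\label{eq:yield}
 c_*:=\essinf_{y\sim\mu}\,c(y)\in[0,1],\qquad
 c(y):=\frac{Z}{\rho(y)}\int_G p(x,y)\,\mu(\d x).
\end{equation}
We prove the following.
\begin{itemize}
\item Theorem~\ref{thm:exact}: Sorted by their keys, the proposals form an
i.i.d.\ sequence $\xi_1,\xi_2,\dots$ with law $\mu$. This needs no burn-in, no
rate of mixing and no bound on the weights.
\item Theorem~\ref{thm:yield}: If $c_*>0$, then $m/c_*$ steps produce all but
$o(m)$ of the points $\xi_1,\dots,\xi_m$. No selection rule achieves a better
constant. Theorem~\ref{thm:oracle} shows that for regular proposal densities
sorting is within $o(m)$ points of the best rule at every run length, uniformly
over tight families of targets.
\item Theorem~\ref{thm:explicit}: An explicit bound on the time $\tau_m$ by which
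\emph{all} of $\xi_1,\dots,\xi_m$ have been proposed. In it the relaxation time
multiplies $\log m$ instead of $m$.
\item Theorem~\ref{thm:complete}: Almost surely $\tau_m/m\to1/c_*$, either under
a tail condition or under a spectral gap and a moment condition.
\item Theorem~\ref{thm:impl}: Under the tail condition, almost the same rate is
possible at constant cost per step. Given an envelope and a modulus of
continuity for $\rho$, the run can be stopped after $(1+o(1))\,m/c_*$ steps with
$m$ certified exact samples.
\end{itemize}
For example, take a finite mixture of Gaussians with identity covariance in
$\R^d$, and random walk proposals with covariance $d^{-1}I$. Then $c_*>0.6$,
whatever the dimension and the distance between the modes. The sample size from
which this rate is visible does depend on both, see Section~\ref{sec:examples}.

\emph{Related literature.}
Rejected proposals have been used for Rao--Blackwellization \cite{CR96,DR11},
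for waste recycling \cite{DJ09} and for importance sampling \cite{RS20,SK21}.
These works estimate expectations and do not produce independent points. The
function $W_k$ is a randomized version of the mixture density of Schuster and
Klebanov \cite{SK21}, restricted to the past of step $k$.

Our construction combines two known ideas. The first is the soft local time
method of Popov and Teixeira \cite{PT15}, which builds a process with given
conditional densities from a Poisson process. Lemma~\ref{lem:poisson} is this
construction read backwards. It is also a relative of the time change theorem
for point processes \cite{Me71}, and we claim no novelty for it. With this
method, \v{C}ern\'y and Teixeira \cite[Theorem~3.1]{CT16} couple the range of a
finite Markov chain with that of an i.i.d.\ sequence. Their reduction to additive
functionals of the continuous-time chain is used in
Theorem~\ref{thm:explicit}. De Bernardini, Gallesco and Popov \cite{BGP18}
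compare the two occupation measures when the transition density is uniformly
close to the stationary one. Neither result covers MH kernels on continuous
spaces, which have an atom at the current state. The second idea is to sample an
unnormalized density by a race between Poisson points \cite{MTM14,Ma16,LE18}.
For an independence proposal, $p(x,y)=p(y)$, the keys \eqref{eq:key} are the
arrival times of that race. To our knowledge, it is new that an ordinary MH run
can be sorted in this way, as are the constant $c_*$ and the optimality results.

Exact samples can also be obtained by coupling from the past \cite{PW96,MG98},
which waits for coalescence once per sample, and by adaptive rejection sampling
\cite{GW92,ALCB19}, which builds its own proposal from shape or smoothness
assumptions. Caffo, Booth and Davison \cite{CBD02} study rejection sampling from
a fixed proposal with an estimated bound. Sorting leaves the MH run unchanged.

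\emph{Outline.}
Section~\ref{sec:prelim} collects the facts that we need on MH chains and soft
local times. The main results are stated and proved in Section~\ref{sec:main}.
Section~\ref{sec:examples} treats multimodal targets, heavy tails and high
dimensions, and Section~\ref{sec:concl} concludes. A deviation inequality is
proved in the appendix.

\section{Preliminaries on MH chains and soft local times}\label{sec:prelim}

We write $\varphi:=\rho/Z$, $G_+:=\{\rho>0\}$ and $a_+:=\max\{a,0\}$. The norm of
$L^2(\mu)$ is $\|\cdot\|_2$.

\subsection{The Metropolis--Hastings algorithm}

The following condition is in force throughout. It is the structural assumption
of \cite{RS20}, together with a start inside the support.

\begin{assumption}\label{ass:basic}
The proposal kernel has a finite, jointly measurable density $p$ with respect to
$\mu_0$, and $p(x,y)>0$ for all $x\in G$ and $y\in G_+$. Moreover,
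$X_1\in G_+$.
\end{assumption}

Given $X_k$, one draws $Y_k$ from $p(X_k,\cdot)$ and sets $X_{k+1}=Y_k$ with
probability $\alpha(X_k,Y_k)$, where
\[
 \alpha(x,y):=\min\Big\{1,\frac{\rho(y)p(y,x)}{\rho(x)p(x,y)}\Big\}.
\]
Otherwise $X_{k+1}=X_k$. The chain stays in $G_+$, and its transition operator
$K$ is self-adjoint on $L^2(\mu)$. Its Dirichlet form and spectral gap are
\[
 \mathcal E(v):=\langle v,(I-K)v\rangle_\mu,\qquad
 \gamma:=\inf\{\mathcal E(v):\Var_\mu(v)=1\}.
\]
On $G_+$ the chain is $\mu$-irreducible and therefore Harris recurrent
\cite[Corollary~2]{Ti94}. Hence $S_n(h)\to\E_\mu(h)$ almost surely for every
bounded measurable $h$ and every initial distribution
\cite[Theorem~17.0.1]{MT93}. For measurable $B\subseteq G_+$, both
$(E_k-1)h(X_k)$ and $\one_B(Y_k)-\int_Bp(X_k,y)\,\mu_0(\d y)$ are martingale
differences with bounded variances. Thus, almost surely,
\begin{equation}\label{eq:lln}
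 \frac1n\sum_{k=1}^nE_k\,h(X_k)\to\E_\mu(h),\qquad
 \frac1n\sum_{k=1}^n\one_B(Y_k)\to\int_Bc\,\d\mu .
\end{equation}
For $y\in G_+$ we also have
\[
 c(y)=\int_G\frac{\rho(x)p(x,y)}{\rho(y)}\,\mu_0(\d x)
 \ \ge\ \int_G\alpha(y,x)\,p(y,x)\,\mu_0(\d x).
\]
So $c_*$ is at least the infimum of the acceptance probability over all states.

\subsection{Soft local times}

Let $(\F_k)_{k\ge0}$ be a filtration. For $k\ge1$ let $q_k$ be a finite,
nonnegative, $\F_{k-1}\otimes\mathcal G$-measurable function with
$\int q_k\,\d\mu\le1$. Let $\zeta_k$ and $E_k$ be $\F_k$-measurable and
conditionally independent given $\F_{k-1}$, with the following conditional laws.
The variable $E_k$ is standard exponential. The variable $\zeta_k$ has law
$q_k\,\d\mu$ on $G$ and takes an extra value $\dagger$ with the remaining
probability. The \emph{soft local time} is $L_k:=\sum_{j\le k}E_jq_j$.

\begin{lemma}[{cf.\ \cite[Section~4]{PT15}}]\label{lem:poisson}
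Suppose that, almost surely, $L_k(y)\to\infty$ for $\mu$-almost every $y$.
\begin{enumerate}
\item The points $(\zeta_k,L_k(\zeta_k))$ with $\zeta_k\ne\dagger$ form a Poisson
process $\Pi$ on $G\times[0,\infty)$ with intensity $\mu(\d y)\,\d s$,
independent of $\F_0$.
\item Let $t\ge0$ be finite and $\F_n$-measurable. Given $\F_n$, the number of
$k>n$ with $\zeta_k\ne\dagger$ and $L_k(\zeta_k)\le t$ is Poisson distributed
with mean
\[
 U_n(t):=\int_G(t-L_n(y))_+\,\mu(\d y).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{To 1.:} Let $h\ge0$ be measurable and zero outside $G\times[0,t_0]$ for
some $t_0<\infty$. Put $\psi:=1-e^{-h}$ and
\[
 \Psi_k:=\int_G\int_0^{L_k(y)}\psi(y,s)\,\d s\,\mu(\d y)\le t_0,\qquad
 N_k:=\exp\Big(\Psi_k-\sum_{j\le k}h(\zeta_j,L_j(\zeta_j))\Big),
\]
where terms with $\zeta_j=\dagger$ are zero. Condition on $\F_{k-1}$ and let
\[
 b(u):=\int_Gq_k(y)\,\psi\big(y,L_{k-1}(y)+uq_k(y)\big)\,\mu(\d y).
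\]
Given also $E_k=u$, the expectation of $\exp(-h(\zeta_k,L_k(\zeta_k)))$ is
$1-b(u)$, and a change of variables gives $\Psi_k-\Psi_{k-1}=\int_0^ub$. Since
$\int_0^\infty b\le t_0$,
\[
 \E\Big[\frac{N_k}{N_{k-1}}\,\Big|\,\F_{k-1}\Big]
 =\int_0^\infty(1-b(u))\exp\Big(-\int_0^u(1-b(v))\,\d v\Big)\d u=1 .
\]
So $(N_k)$ is a bounded martingale. By hypothesis,
$\Psi_k\to\iint\psi\,\d s\,\d\mu$ almost surely. Therefore
\[
 \E\big[e^{-\int h\,\d\Pi}\,\big|\,\F_0\big]
 =\exp\Big(-\iint(1-e^{-h})\,\d s\,\d\mu\Big),
\]
which is the Laplace functional of the asserted Poisson process.

\textbf{To 2.:} Apply the first part to the steps after $n$. The points
$(\zeta_k,L_k(\zeta_k)-L_n(\zeta_k))$ with $k>n$ form a Poisson process
independent of $\F_n$. We are counting its points in the $\F_n$-measurable set
$\{(y,s):0\le s\le t-L_n(y)\}$, which has measure $U_n(t)$.
\end{proof}

\section{The sorted MH sampler}\label{sec:main}

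\begin{algorithm}\label{alg:sort}
Let $m\le n$.
\begin{enumerate}
\item Run $n$ steps of the MH algorithm and store $X_k$, $Y_k$ and $\rho(Y_k)$.
\item Draw $E_1,\dots,E_n$ and compute the keys $T_1,\dots,T_n$ from
\eqref{eq:key}.
\item Return the $m$ proposals with the smallest keys, in the order of their
keys.
\end{enumerate}
\end{algorithm}

A key does not change when the run is extended. We denote by $t_{n,m}$ the $m$th
smallest of $T_1,\dots,T_n$. From now on $\F_k$ is generated by
$X_1,\dots,X_{k+1}$ and by $Y_j,E_j$ for $j\le k$. On $G_+$ we put
\[
 q_k:=p(X_k,\cdot)/\varphi,\qquad\text{so that}\qquad
 L_k=W_k/\varphi\quad\text{and}\quad L_k(Y_k)=Z\,T_k .
\]
The unknown constant $Z$ multiplies all keys alike and so does not affect their
order.

\subsection{Exactness}

\begin{theorem}\label{thm:exact}
For every initial distribution, the indices $k$ with $\rho(Y_k)>0$ can almost
surely be listed as $J_1,J_2,\dots$ with $T_{J_1}<T_{J_2}<\cdots$. Moreover:
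\begin{enumerate}
\item The points $\xi_i:=Y_{J_i}$ are independent with law $\mu$. The keys
$(T_{J_i})_{i\in\N}$ form a Poisson process of rate $Z$, independent of
$(\xi_i)_{i\in\N}$.
\item For all $n\ge\tau_m:=\max\{J_1,\dots,J_m\}$, Algorithm~\ref{alg:sort}
returns $(\xi_1,\dots,\xi_m)$. On the event $\{t_{n,m}<\infty\}$,
\[
 \P(\tau_m\le n\mid\F_n)
 =\exp\Big(-\int_G\big(t_{n,m}\,\rho-W_n\big)_+\,\d\mu_0\Big).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $y\in G_+$ and apply \eqref{eq:lln} to the truncations of
$p(\cdot,y)/\varphi(y)$. Together with Fubini's theorem this shows that, almost
surely,
\begin{equation}\label{eq:growth}
 \liminf_{n\to\infty}\frac{L_n(y)}n\ge c(y)>0
 \qquad\text{for $\mu$-almost every }y .
\end{equation}
Let $\zeta_k:=Y_k$ if $Y_k\in G_+$, and $\zeta_k:=\dagger$ otherwise. By
Lemma~\ref{lem:poisson}, the points $(Y_k,ZT_k)$ with $Y_k\in G_+$ form a Poisson
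process with intensity $\mu(\d y)\,\d s$. Such a process is a unit rate Poisson
process on $[0,\infty)$ with independent $\mu$-distributed marks. This gives the
enumeration and the first statement.

If $n\ge\tau_m$, then the $m$ smallest keys of the infinite run are among
$T_1,\dots,T_n$, so the output is $(\xi_1,\dots,\xi_m)$. On
$\{t_{n,m}<\infty\}$ we have $\tau_m\le n$ if and only if no $k>n$ satisfies
$T_k\le t_{n,m}$. By Lemma~\ref{lem:poisson} this has conditional probability
$\exp(-U_n(Zt_{n,m}))$, which is the stated expression.
\end{proof}

In particular, the law of the output is within total variation distance
$\P(\tau_m>n)$ of $\mu^{\otimes m}$. Note that $\tau_m$ is not a stopping time.
We return to this in Section~\ref{sec:impl}.

\begin{remark}
Since $ZT_{J_m}$ has the Gamma$(m,1)$ distribution, $T_{J_m}$ gives exact
confidence intervals for $Z$. For $m\ge2$, the variable $(m-1)/T_{J_m}$ is
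unbiased for $Z$.
\end{remark}

\begin{remark}
The acceptance step was used only to show that $W_n\to\infty$ $\mu$-almost
everywhere. Theorem~\ref{thm:exact} therefore holds for every scheme with this
property whose conditional proposal densities are known. The scheme may be
adaptive, and it may have the wrong invariant law, as the unadjusted Langevin
algorithm does.
\end{remark}

\subsection{Optimality among all selection rules}

Each $\xi_i$ with $i\le m$ and $J_i\le n$ belongs to the output of
Algorithm~\ref{alg:sort}. We compare the number of these points with the best
that any rule could achieve.

\begin{definition}
Let $M_{n,m}:=\E\,\#\{i\le m:J_i\le n\}$. Now let $\xi_1',\dots,\xi_m'$ be any
i.i.d.\ sample from $\mu$, coupled with the run in an arbitrary way. Consider
the largest number of its members that can be matched to distinct indices
$k\le n$ with $Y_k=\xi'_i$. We denote by $M^*_{n,m}$ the supremum of the
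expectation of this number over all couplings.
\end{definition}

Clearly $M_{n,m}\le M_{n,m}^*\le m$. The quantity $M^*_{n,m}$ allows for rules
that know $\mu$ and $Z$ and have unlimited computing time.

The number $N$ of all $k$ with $ZT_k\le m$ is Poisson with mean $m$, and at most
$(N-m)_+$ of these indices lie outside $\{J_1,\dots,J_m\}$. Since
$\E(N-m)_+\le\sqrt m/2$, Lemma~\ref{lem:poisson} gives
\begin{equation}\label{eq:found}
 M_{n,m}\ \ge\ m-\E\,U_n(m)-\frac{\sqrt m}2
 \ =\ \E\int_G\min\{m,L_n\}\,\d\mu-\frac{\sqrt m}2 .
\end{equation}

\begin{theorem}\label{thm:yield}
The following holds for every initial distribution.
\begin{enumerate}
\item If $m\to\infty$ and $n/m\to\lambda\in(0,\infty)$, then
\[
 \lim\frac{M_{n,m}}m=\lim\frac{M^*_{n,m}}m
 =\int_G\min\{1,\lambda c(y)\}\,\mu(\d y).
\]
The limit equals one if and only if $\lambda c_*\ge1$.
\item If $J_1',J_2',\dots$ are distinct random indices such that the $Y_{J_i'}$
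are i.i.d.\ with law $\mu$, then almost surely
$\liminf_m m^{-1}\max_{i\le m}J_i'\ge1/c_*$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{To 1.:} The lower bound for $M_{n,m}/m$ follows from \eqref{eq:found},
\eqref{eq:growth} and Fatou's lemma. For the upper bound let
$B:=\{y\in G_+:\lambda c(y)<1\}$. A matched point is either a proposal in $B$ or
a sample point outside $B$. Hence, by \eqref{eq:lln} and bounded convergence,
\[
 \frac{M^*_{n,m}}m\le\frac1m\,\E\sum_{k\le n}\one_B(Y_k)+\mu(G\setminus B)
 \ \longrightarrow\ \lambda\int_Bc\,\d\mu+\mu(G\setminus B).
\]
\textbf{To 2.:} Let $B:=\{y\in G_+:c(y)<c_*+\varepsilon\}$, so that $\mu(B)>0$,
and let $n_m:=\max_{i\le m}J_i'\ge m$. By the strong law and \eqref{eq:lln},
\[
 (1+o(1))\,m\,\mu(B)=\sum_{i\le m}\one_B(Y_{J'_i})\le\sum_{k\le n_m}\one_B(Y_k)
 \le(1+o(1))\,n_m(c_*+\varepsilon)\,\mu(B).
\]
Now let $\varepsilon\to0$.
\end{proof}

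For a slowly mixing chain these limits may be approached very late. The next
result shows that sorting is nearly optimal before then too. Its error term
involves neither the mixing of the chain nor the regularity of $\rho$.

\begin{theorem}\label{thm:oracle}
Let $\mathcal Q$ be a countable measurable partition of $G$. Let
$0\le\underline p\le p$ be measurable, with $\underline p(x,\cdot)$ constant on
each $Q\in\mathcal Q$. Suppose that, for some $\varepsilon,\delta\ge0$,
\[
 \int_G\big(p(x,y)-(1+\varepsilon)\underline p(x,y)\big)_+\,\mu_0(\d y)\le\delta
 \qquad\text{for all }x\in G .
\]
Then, for every initial distribution and all $n,m\in\N$,
\[
 M^*_{n,m}-M_{n,m}\le\varepsilon m+\delta n
 +7\sum_{Q\in\mathcal Q}\min\big\{m\mu(Q),\sqrt{m\mu(Q)}\big\}.
\]
\end{theorem}

\begin{proof}
Fix a coupling of the run with $\xi'_1,\dots,\xi_m'$, and adjoin the $E_k$ and all
further randomness independently. Put
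$p':=\min\{p,(1+\varepsilon)\underline p\}$. For $k\le n$, \emph{keep} $Y_k$ with
probability $p'(X_k,Y_k)/p(X_k,Y_k)$. The expected number of proposals that are
not kept is at most $\delta n$.

Apply Lemma~\ref{lem:poisson} to the kept proposals in $G_+$, which have densities
$p'(X_k,\cdot)/\varphi$, followed after step $n$ by fresh independent draws from
$\mu$. The sample $\xi'$ is not included in the filtration. We obtain a Poisson
process $\Pi$. Each kept proposal $y\in Q\cap G_+$ corresponds to its own point
$(y,s)$ of $\Pi$, and
\[
 s\,\varphi(y)\le g_Q:=(1+\varepsilon)\sum_{k\le n}E_k\,\underline p(X_k,y)
 \le(1+\varepsilon)W_n(y).
\]
Here the random number $g_Q$ does not depend on $y\in Q$.

Fix $Q$, replace it by $Q\cap G_+$, and put $v:=m\mu(Q)$. For $g\ge0$ let
\begin{gather*}
 Q(g):=\{y\in Q:m\varphi(y)\le g\},\qquad N(g):=\#\{i:\xi_i'\in Q(g)\},\\
 R(g):=\{(y,s)\in Q\times[0,m]:s\varphi(y)\le g\},\qquad
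 R'(g):=Q(g)\times[0,m]\subseteq R(g).
\end{gather*}
A kept proposal in $Q\setminus Q(g_Q)$ has its point in
$R(g_Q)\setminus R'(g_Q)$. So the number of sample points matched to kept
proposals in $Q$ is at most $F(g_Q)$, where
\[
 F(g):=N(g)+\Pi(R(g))-\Pi(R'(g)).
\]
For fixed $g$, the mean of $F(g)$ is
$\bar F(g):=\int_Q\min\{m,g/\varphi\}\,\d\mu$.

As $g_Q$ is random, we bound $F-\bar F$ uniformly in $g$. The sets $R(g)$ and
$R'(g)$ increase with $g$ and have measure at most $v$. By Doob's inequality,
each centered Poisson count has expected maximal modulus at most $2\sqrt v$. For
$N$ we condition on $N(\infty)$ and use the Dvoretzky--Kiefer--Wolfowitz
inequality \cite{Ma90}: the empirical distribution function of $j$ independent
observations deviates somewhere by more than $z$ with probability at most
$2e^{-2jz^2}$. This gives
\[
 \E\sup_g|N(g)-\E N(g)|\le\E\sqrt{\pi N(\infty)/2}+\E|N(\infty)-v|
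 \le2.5\sqrt v .
\]
Hence $\E F(g_Q)\le\E\bar F(g_Q)+6.5\sqrt v$. Also
$\bar F(g_Q)\le\int_Q\min\{m,L_n\}\,\d\mu+\varepsilon v$. If $v<1$ we use instead
that the expected number of sample points in $Q$ is $v$. Summing over $Q$,
\[
 M^*_{n,m}\le\E\int_G\min\{m,L_n\}\,\d\mu+\varepsilon m+\delta n
 +6.5\sum_{Q}\min\big\{m\mu(Q),\sqrt{m\mu(Q)}\big\}.
\]
The last sum is at least $\sqrt m$, because $v\mapsto\min\{v,\sqrt v\}$ is
subadditive. The claim now follows from \eqref{eq:found}.
\end{proof}

\begin{corollary}
Let $G=\R^d$ with Lebesgue measure, and let $\log p(x,\cdot)$ be Lipschitz
uniformly in $x$, as it is for random walk proposals with Student increments.
Then
\[
 \sup_{n\in\N}\frac{M^*_{n,m}-M_{n,m}}m\longrightarrow0\qquad(m\to\infty),
\]
uniformly over all initial distributions and over any tight family of targets.
For the targets supported in a fixed ball the rate is $O(m^{-1/(d+2)})$.
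\end{corollary}

\begin{proof}
Use cubes of side $h\le1$, and let $\underline p(x,\cdot)$ be the infimum of
$p(x,\cdot)$ on each cube. Then $\delta=0$ and $\varepsilon=O(h)$. By the
Cauchy--Schwarz inequality, the cubes that meet $\{|y|\le R\}$ contribute
$O(\sqrt{m}\,(1+R/h)^{d/2})$ to the sum. The others contribute at most
$m\,\mu(|y|>R)$. Take $h=m^{-1/(d+2)}$, and let first $m$ and then $R$ tend to
infinity.
\end{proof}

\subsection{Explicit bounds}

For a measurable minorant $0\le\underline p\le p$, for instance $p$ itself, define
\begin{equation}\label{eq:chi}
 \underline c:=\essinf_{y\sim\mu}
 \frac{\int\underline p(x,y)\,\mu(\d x)}{\varphi(y)},
 \qquad
 \chi(y):=\frac{\int\underline p(x,y)^2\,\mu(\d x)}
 {\big(\int\underline p(x,y)\,\mu(\d x)\big)^2}\in[1,\infty].
\end{equation}
One can think of $1/\chi(y)$ as the mass of the states from which $y$ is
typically proposed.

\begin{theorem}\label{thm:explicit}
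\leavevmode
\begin{enumerate}
\item Let $X_1\sim\mu$ and $n\ge2$, and put
$D:=\iint Z^{-1}\bar\rho(x,y)\,\mu(\d y)\mu(\d x)$. Then
\[
 1-\frac{M_{n,m}}m\le\frac{D\,m}{4(n-1)}+\frac1{2\sqrt m}.
\]
\item Let $\gamma>0$ and $\underline c>0$, and let $X_1$ have a density
$\eta\in L^2(\mu)$ with respect to $\mu$. For $r,b>0$ put
$t:=(\sqrt m+\sqrt r)^2$. If
\[
 \sqrt n\ge\sqrt{t/\underline c}+\sqrt{b/\gamma}+\sqrt r,
\]
then
\[
 \P(\tau_m>n)\le2e^{-r}+t\,\|\eta\|_2\int_Ge^{-b/\chi(y)}\,\mu(\d y).
\]
\end{enumerate}
\end{theorem}

The constant $D$ is the one in the mean squared error bound of \cite{RS20}. To
interpret the second part, suppose that $\chi\le\bar\chi$, and let
$\varepsilon,\delta\in(0,1/2]$. Choosing $r=\log(4/\delta)$ and
$b=\bar\chi\log(2t\|\eta\|_2/\delta)$ shows that
\begin{equation}\label{eq:additive}
 n=(1+\varepsilon)\frac m{\underline c}
 +O\Big(\frac1\varepsilon\Big(\frac1{\underline c}+\frac{\bar\chi}\gamma\Big)
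 \log\frac{m\|\eta\|_2}\delta\Big)
\end{equation}
steps give an output within total variation distance $\delta$ of
$\mu^{\otimes m}$.

\begin{proof}[Proof of Theorem~\ref{thm:explicit}]
Write $\Gamma_n:=E_1+\dots+E_n$.

\textbf{To 1.:} By the Cauchy--Schwarz inequality,
\[
 \frac1{L_n(y)}\le\frac1{\Gamma_n^2}\sum_{j\le n}E_j\frac{\varphi(y)}{p(X_j,y)} .
\]
Each $X_j$ has law $\mu$ and is independent of the exponential variables. Hence
\[
 \E\int L_n^{-1}\,\d\mu\le D\,\E[\Gamma_n^{-1}]=\frac{D}{n-1}.
\]
Insert $(m-z)_+\le m^2/(4z)$ into \eqref{eq:found}.

\textbf{To 2.:} Let $\widetilde X_v:=X_k$ for $\Gamma_{k-1}\le v<\Gamma_k$. This is
the continuous-time chain with generator $K-I$. On $\{\Gamma_n\ge u\}$ we have
$L_n(y)\ge\int_0^u\underline p(\widetilde X_v,y)/\varphi(y)\,\d v$. Apply
Lemma~\ref{lem:FK} from the appendix for each $y$, and use
$U_n(t)\le t\,\mu(L_n\le t)$. For all $t>0$ and $u>t/\underline c$ this gives
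\begin{equation}\label{eq:uncovered}
 \E\big[U_n(t)\one_{\{\Gamma_n\ge u\}}\big]\le t\,\|\eta\|_2
 \int_G\exp\Big(-\frac{\gamma}{\chi(y)}
 \big(\sqrt u-\sqrt{t/\underline c}\,\big)^2\Big)\mu(\d y).
\end{equation}
By Lemma~\ref{lem:poisson} and Markov's inequality,
\begin{equation}\label{eq:late}
 \P(ZT_k\le t\text{ for some }k>n)
 \le\P(\Gamma_n<u)+\E\big[U_n(t)\one_{\{\Gamma_n\ge u\}}\big].
\end{equation}
If $\tau_m>n$, then $ZT_{J_m}>t$ or the event in \eqref{eq:late} occurs. The
Chernoff exponent of a Gamma$(j,1)$ variable at the level $z$ is
$z-j-j\log(z/j)\ge(\sqrt z-\sqrt j)^2$. With $t=(\sqrt m+\sqrt r)^2$ and
$u=(\sqrt n-\sqrt r)^2$, both $\P(ZT_{J_m}>t)$ and $\P(\Gamma_n<u)$ are therefore
at most $e^{-r}$. Finally, $\gamma(\sqrt u-\sqrt{t/\underline c})^2\ge b$ by the
hypothesis on $n$.
\end{proof}

\subsection{Strong law for the completion time and central limit theorem}

Theorem~\ref{thm:yield} allows $o(m)$ sample points to be missing. We now give
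two conditions under which none is missing. The first asks that the proposal has
heavier tails than the target.

\begin{assumption}\label{ass:tail}
We have $G=\R^d$ with Lebesgue measure $\mu_0$. The function $\rho$ is
continuous, and $p$ is positive, bounded and jointly continuous. Moreover,
$\rho(y)/p(x,y)\to0$ as $|y|\to\infty$, uniformly for $x$ in bounded sets.
\end{assumption}

Let $\mathcal Q_\ell$ be the partition of $[-\ell,\ell)^d$ into half-open dyadic
cubes of side $2^{-\ell}$. We consider only $\ell\in\N$ with
$\mu([-\ell,\ell)^d)>0$. Put $p_Q(y):=\inf_{x\in Q}p(x,y)$ and
\[
 p_\ell(x,y):=\sum_{Q\in\mathcal Q_\ell}\one_Q(x)\,p_Q(y),\qquad
 \bar p_\ell:=\sum_{Q\in\mathcal Q_\ell}\mu(Q)\,p_Q,\qquad
 c_\ell:=\inf_{G_+}\frac{\bar p_\ell}\varphi .
\]
Let $W_n^\ell$ be defined as $W_n$, with $p_\ell$ in place of $p$.

\begin{lemma}\label{lem:cubes}
Under Assumption~\ref{ass:tail} we have $0<c_\ell\uparrow c_*$. For each $\ell$
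there are random numbers $\varepsilon_n$, tending to zero almost surely, such
that
\[
 W_n(y)\ge W_n^\ell(y)\ge(1-\varepsilon_n)\,n\,\bar p_\ell(y)
 \qquad\text{for all }y\in\R^d .
\]
\end{lemma}

\begin{proof}
Each $p_Q$ is continuous and positive, and $\varphi/p_Q$ vanishes at infinity. So
$\varphi/\bar p_\ell$ is continuous and vanishes at infinity, and $c_\ell>0$. By
monotone convergence, $\bar p_\ell$ increases to the continuous function
$\bar p:=\int p(x,\cdot)\,\mu(\d x)$. Dini's theorem on the one-point
compactification shows that $\varphi/\bar p_\ell\to\varphi/\bar p$ uniformly. By
continuity, the maximum of $\varphi/\bar p$ is its $\mu$-essential supremum
$1/c_*$. Finally,
\begin{equation}\label{eq:counters}
 W_n^\ell(y)=\sum_{Q\in\mathcal Q_\ell}p_Q(y)\sum_{k\le n}E_k\one_Q(X_k),
\end{equation}
and \eqref{eq:lln} applies to each of the finitely many inner sums.
\end{proof}

For the minorant $p_\ell$, the function $\chi$ is bounded by the reciprocal of the
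smallest positive $\mu(Q)$. So if also $\gamma>0$, then \eqref{eq:additive} holds
with $\underline c$ arbitrarily close to $c_*$.

\begin{theorem}\label{thm:complete}
Suppose that one of the following holds:
\begin{enumerate}[(i)]
\item Assumption~\ref{ass:tail};
\item $\gamma>0$, $c_*>0$ and $\int\chi\,\d\mu<\infty$, where $\chi$ is given by
\eqref{eq:chi} with $\underline p=p$.
\end{enumerate}
Then, for every initial distribution,
\[
 \frac{\tau_m}m\ \xrightarrow[m\to\infty]{\text{a.s.}}\ \frac1{c_*}<\infty .
\]
\end{theorem}

\begin{proof}
The lower bound is part of Theorem~\ref{thm:yield}. Since $\tau_m\ge m$ and
$ZT_{\tau_m}\le ZT_{J_m}=(1+o(1))m$, the upper bound follows once we show that
\begin{equation}\label{eq:liminf}
 \liminf_{k\to\infty}\frac{ZT_k}k\ge c_*\qquad\text{almost surely.}
\end{equation}
Under (i), Lemma~\ref{lem:cubes} gives $ZT_k\ge(1-\varepsilon_k)\,k\,c_\ell$ for
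every $\ell$, and \eqref{eq:liminf} follows.

Under (ii), first let $X_1\sim\mu$. Fix $0<\theta<c_*$ and
$\theta'\in(\theta/c_*,1)$. Use \eqref{eq:uncovered} and \eqref{eq:late} with
$t=\theta n$ and $u=\theta'n$. For some $a>0$ and all $n$ we get
\[
 \P(ZT_k\le\theta n\text{ for some }k>n)
 \le e^{-an}+\int_Gn\,e^{-an/\chi}\,\d\mu .
\]
Let $n_i:=\lceil(1+\varepsilon)^i\rceil$. Then
$\sum_in_ie^{-an_i/z}\le C(a,\varepsilon)\,z$ for all $z\ge1$. To see this, bound
the terms with $n_i\le z$ by $n_i$ and the others by $2z^2/(a^2n_i)$. As $\chi$ is
integrable, the Borel--Cantelli lemma shows that, for all large $i$, we have
$ZT_k>\theta n_i$ whenever $k>n_i$. Thus
$\liminf_kZT_k/k\ge\theta/(1+\varepsilon)$. This proves \eqref{eq:liminf} for
$\mu$-almost every starting point.

By Harris recurrence, the chain almost surely reaches the set of these starting
points from anywhere. Omitting the earlier steps from $W_k$ only decreases the
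keys. So the strong Markov property gives \eqref{eq:liminf} in general.
\end{proof}

For $0<\theta<c_*$, let $I_n(f)$ be the average of $f$ over the output of
Algorithm~\ref{alg:sort} with $m=\lfloor\theta n\rfloor$.

\begin{corollary}\label{cor:clt}
Under the hypotheses of Theorem~\ref{thm:complete}, the output almost surely
equals $(\xi_1,\dots,\xi_{\lfloor\theta n\rfloor})$ for all large $n$. For every
$f\in L^2(\mu)$,
\[
 \sqrt n\,\big(I_n(f)-\E_\mu(f)\big)\ \xrightarrow[n\to\infty]{\mathcal D}\
 \mathcal N\big(0,\Var_\mu(f)/\theta\big).
\]
If $\mu$ has no atoms, then $\gamma\le c_*$, and
\[
 \sup_{\Var_\mu(f)=1}\sigma_S^2(f)\ge\frac2{c_*}-1\ge\frac1{c_*},\qquad
 \sup_{\Var_\mu(f)=1}\sigma_A^2(f)\ge\frac1{c_*}.
\]
\end{corollary}

So in the worst case over $f$, and in the limit $\theta\uparrow c_*$, the sorted
estimator is at least as efficient as both $S_n$ and $A_n$.

\begin{proof}
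The first two claims follow from Theorem~\ref{thm:complete} and the classical
central limit theorem. Let $B\subseteq\{c<c_*+\varepsilon\}$ have small positive
measure. Then
\[
 \gamma\,\mu(B)(1-\mu(B))\le\mathcal E(\one_B)
 =\int_{G\setminus B}K\one_B\,\d\mu\le\int_Bc\,\d\mu\le(c_*+\varepsilon)\mu(B).
\]
Hence $\gamma\le c_*$. By the spectral theorem, the first supremum equals
$2/\gamma-1$. Jensen's inequality gives
$\int Z^{-1}\bar\rho(x,y)\,\mu(\d x)\ge1/c(y)$. Thus a centered $f$ with unit
variance that vanishes outside $B$ has $\sigma_A^2(f)\ge1/(c_*+\varepsilon)$.
\end{proof}

\subsection{Linear cost and perfect simulation}\label{sec:impl}

Algorithm~\ref{alg:sort} needs no additional values of $\rho$, but it evaluates
$p$ about $n^2/2$ times. Also, it does not tell the user whether $\tau_m$ has been
reached. Either drawback can be removed.

\begin{theorem}\label{thm:impl}
Let Assumption~\ref{ass:tail} hold, and let the initial distribution be arbitrary.
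\begin{enumerate}
\item Fix $\ell$. Keep $Y_k$ with probability $p_\ell(X_k,Y_k)/p(X_k,Y_k)$, and
give it the key $W_k^\ell(Y_k)/\rho(Y_k)$. Each key then costs
$O(\#\mathcal Q_\ell)$ operations and evaluations of the functions $p_Q$,
independently of $k$. Sorted by these keys, the kept proposals in $G_+$ are
i.i.d.\ with law $\mu$. Their completion times $\tau^\ell_m$ satisfy
$\limsup_m\tau_m^\ell/m\le1/c_\ell$ almost surely, where $c_\ell\uparrow c_*$.
\item Suppose that we know a continuous function $\rho^+\ge\rho$ that satisfies
the tail condition of Assumption~\ref{ass:tail}. Suppose also that we know a
continuous $\omega$ with $\omega(0)=0$ and
$|\rho(y)-\rho(y')|\le\omega(|y-y'|)$ for all $y,y'$. Put
\[
 \rho_n^+(y):=\min\Big\{\rho^+(y),\
 \min_{k\le n}\big(\rho(Y_k)+\omega(|y-Y_k|)\big)\Big\}.
\]
Let $\nu_m$ be the first $n\ge m$ with $t_{n,m}<\infty$ and
$t_{n,m}\,\rho_n^+\le W_n$ on $\R^d$. Then $\nu_m$ is a stopping time, the output
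of Algorithm~\ref{alg:sort} at time $\nu_m$ has exactly the law
$\mu^{\otimes m}$, and $\nu_m/m\to1/c_*$ almost surely.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{To 1.:} By \eqref{eq:counters} it suffices to update one counter per
step. The kept proposals in $G_+$ have conditional densities
$p_\ell(X_k,\cdot)/\varphi$ with respect to $\mu$, and $W_n^\ell\to\infty$
everywhere by Lemma~\ref{lem:cubes}. So Lemma~\ref{lem:poisson} applies as in the
proof of Theorem~\ref{thm:exact}. The key of $Y_k$ is at least
$(1-\varepsilon_k)kc_\ell/Z$, while the $m$th smallest key is $(1+o(1))m/Z$. This
gives the bound on $\tau_m^\ell$.

\textbf{To 2.:} The stopping condition involves only the first $n$ steps. We have
$\rho_n^+\ge\rho$. So if $n=\nu_m$, then every $k>n$ with $Y_k\in G_+$ satisfies
$T_k>W_n(Y_k)/\rho(Y_k)\ge t_{n,m}$. Hence $\nu_m\ge\tau_m$, and the output is
$(\xi_1,\dots,\xi_m)$ whenever $\nu_m<\infty$.

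The proposals are almost surely dense in $\R^d$. Indeed, the argument for
\eqref{eq:lln} shows that they visit each ball $B$ with limiting frequency
$\int_B\bar p\,\d\mu_0>0$. Thus $\rho_n^+\downarrow\rho$ pointwise, and by Dini's
theorem $\rho_n^+/\bar p_\ell\to\rho/\bar p_\ell$ uniformly. With
Lemma~\ref{lem:cubes} and $\ell\to\infty$ we obtain
\[
 \limsup_{n\to\infty}\ \sup_y\frac{n\,\rho^+_n(y)}{W_n(y)}\le\frac Z{c_*}.
\]
For $n\ge\tau_m$ we have $t_{n,m}=T_{J_m}$, so $\nu_m$ is finite. Now take
$n=\lceil(1+\varepsilon)m/c_*\rceil$. For large $m$ we have $n\ge\tau_m$ and
$t_{n,m}=(1+o(1))m/Z$. Therefore $\sup_yt_{n,m}\rho_n^+(y)/W_n(y)<1$, which means
$\nu_m\le n$.
\end{proof}

The envelope $\rho^+$ may be very crude without affecting the rate. The stopping
condition compares two known functions and needs no values of $\rho$ beyond those
of the run. We do not bound the arithmetic cost of this comparison.

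\section{Examples}\label{sec:examples}

In this section $G=\R^d$ with Lebesgue measure, and the proposals are random walk
proposals.

\subsection{Smooth multimodal targets}

\begin{proposition}\label{prop:rwm}
Let $\rho=e^{-V}$ with $V\in C^2(\R^d)$. Suppose that, for constants
$\Lambda,a,C>0$,
\[
 \nabla^2V\preceq\Lambda I,\qquad|\nabla V(x)|\le C(1+|x|),\qquad
 x\cdot\nabla V(x)\ge a|x|^2-C .
\]
For the proposal $\mathcal N(x,s^2I)$ with any $s>0$, condition (ii) of
Theorem~\ref{thm:complete} holds, and
\[
 c_*\ge(1+\Lambda s^2)^{-d/2}.
\]
\end{proposition}

\begin{proof}
With a standard normal vector $\zeta$,
\begin{align*}
 c(y)=\E\,e^{V(y)-V(y+s\zeta)}
 &\ge\E\,e^{-s\nabla V(y)\cdot\zeta-\Lambda s^2|\zeta|^2/2}\\
 &=(1+\Lambda s^2)^{-d/2}
 \exp\Big(\frac{s^2|\nabla V(y)|^2}{2(1+\Lambda s^2)}\Big).
\end{align*}
This bounds $c_*$. Moreover,
\begin{equation}\label{eq:chibound}
 \chi(y)\le\frac{\sup p}{c(y)\,\varphi(y)} .
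\end{equation}
So $\int\chi\,\d\mu\le\sup p\int c(y)^{-1}\,\d y$, which is finite because
$|\nabla V|$ grows at least linearly.

By \cite[Theorem~4.3]{JH00}, the Gaussian random walk MH chain is geometrically
ergodic if $x\cdot\nabla V(x)/|x|\to\infty$ and
$\liminf_{|x|\to\infty}x\cdot\nabla V(x)/(|x|\,|\nabla V(x)|)>0$. Both conditions
hold here. A reversible, geometrically ergodic chain has $\gamma>0$, see
\cite{RR97,RT01}.
\end{proof}

The proposition covers the probit posteriors considered in \cite{RS20}. It also
covers every finite mixture of distributions $\mathcal N(a_i,I)$, with
$\Lambda=1$. For such a mixture, $s^2=\varepsilon/d$ gives
$c_*\ge e^{-\varepsilon/2}$. The long-run number of density evaluations per exact
independent sample can thus be made arbitrarily close to one, however far apart
the modes are.

\subsection{A chain without a spectral gap}

Let $\rho(y)=(1+|y|^2)^{-(d+1)/2}$ be the Cauchy density, and let the increments
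have a density proportional to $(1+|z|^2)^{-(d+1/2)/2}$. Then
$\int\mu(\d x)/p(x,y)=\infty$ for all $y$. So $\sigma_A^2(f)=\infty$ unless $f$ is
almost everywhere constant.

Let $B=\{|x|>R\}$. Under $\mu(\cdot\mid B)$, the distance $|x|-R$ tends to
infinity in probability as $R\to\infty$. Hence
$\mathcal E(\one_B)=o(\mu(B))$ and $\gamma=0$. By the spectral theorem,
$\sigma_S^2(f)=\infty$ for some $f\in L^2(\mu)$.

Nevertheless, Assumption~\ref{ass:tail} holds. The same run therefore yields exact
independent samples at a positive rate, and $I_n(f)$ satisfies the central limit
theorem for every $f\in L^2(\mu)$.

\subsection{Dependence on the dimension}

With $s^2=1/(\Lambda d)$ the yield is at least $e^{-1/2}$ in every dimension.
However, a sample size of about $d^{d/2}$ is needed before any linear rate
appears. This is a property of the run and not of the way it is sorted.

\begin{proposition}\label{prop:dim}
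Fix $\kappa\ge1$ and $\varepsilon\in(0,1/2)$. For each $d$ let $\rho=e^{-V}$ with
$V\in C^2(\R^d)$ and $(\Lambda/\kappa)I\preceq\nabla^2V\preceq\Lambda I$. Let the
proposal be $\mathcal N(x,s^2I)$ with $s^2=1/(\Lambda d)$, and let $X_1\sim\mu$.
As $d\to\infty$ and $m\to\infty$:
\begin{enumerate}
\item If $m\ge d^{(1/2+\varepsilon)d}$, then $M_{2m,m}/m\to1$.
\item If $m\le d^{(1/2-\varepsilon)d}$ and $n=O(m)$, then $M^*_{n,m}/m\to0$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $x_*$ be the mode. The bounds on $\nabla^2V$ give
\[
 \varphi(y)\le\Big(\frac{\Lambda}{2\pi}\Big)^{d/2}
 \exp\Big(-\frac{\Lambda|y-x_*|^2}{2\kappa}\Big).
\]
\textbf{To 1.:} By \eqref{eq:chibound} and $c_*\ge e^{-1/2}$,
\[
 \int\sqrt\chi\,\d\mu\le e^{1/4}\sqrt{\sup p}\int\sqrt{\varphi(y)}\,\d y
 \le e^{1/4}(2\kappa)^{d/2}d^{d/4}.
\]
For this step size, \cite[Theorem~1]{ALPW24} gives $\gamma\ge10^{-5}/(\kappa d)$.
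Apply \eqref{eq:uncovered} with $t=m$ and $u=1.8m$. Since
$\sqrt{1.8}-e^{1/4}>1/20$ and $e^{-z}\le z^{-1/2}$,
\[
 \frac{\E\,U_{2m}(m)}m\le\P(\Gamma_{2m}<1.8m)
 +\frac{20}{\sqrt{\gamma m}}\int\sqrt\chi\,\d\mu\ \longrightarrow\ 0 .
\]
Now use \eqref{eq:found}.

\textbf{To 2.:} Cut the run into blocks of $b:=\lfloor d^\varepsilon/4\rfloor$
steps. An increment is longer than $2s\sqrt d$ with probability at most
$e^{-d/2}$. So the blocks that contain such an increment hold at most
$nb\,e^{-d/2}$ proposals in expectation. In every other block, any two proposals
are within distance $r:=2bs\sqrt d$. If such a block contains $j$ matched sample
points, it accounts for at least $j-1$ pairs of sample points within distance $r$.

A ball of radius $r$ has volume at most $(2\pi er^2/d)^{d/2}$, and hence
$\mu$-measure at most $(4eb^2/d)^{d/2}$. Therefore
\[
 M^*_{n,m}\le\lceil n/b\rceil+nb\,e^{-d/2}+m^2(4eb^2/d)^{d/2}.
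\]
The first two terms are $o(m)$, and the last is at most $m(e/4)^{d/2}$.
\end{proof}

\section{Conclusion}\label{sec:concl}

The proposals of an MH run that fall in the support of the target are a
rearrangement of an exact i.i.d.\ sample. The rearrangement can be computed from
the values of $\rho$ that the run has already paid for. Under the conditions of
Theorem~\ref{thm:complete}, a sample point costs $1/c_*$ steps in the long run,
and no selection rule needs fewer. Slow mixing postpones this regime but does not
enter the constant.

There are two limitations. Completion can be certified only with prior
information on $\rho$, such as that in Theorem~\ref{thm:impl}. Also, with random
walk proposals the method is suited to moderate dimensions, like the estimator of
\cite{RS20}. By Proposition~\ref{prop:dim}, this second restriction applies to
every method that selects an independent sample of linear size from the
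proposals.

\appendix

\section{A lower deviation inequality}

The proof below uses the standard Feynman--Kac method, see for instance
\cite{Wu00}.

\begin{lemma}\label{lem:FK}
Let $\gamma>0$. Let $(\widetilde X_v)_{v\ge0}$ have generator $K-I$ and initial
density $\eta\in L^2(\mu)$. Let $0\le g\in L^2(\mu)$ with $a:=\E_\mu(g)>0$, and
put $\chi:=\E_\mu(g^2)/a^2$. Then, for $u>t/a>0$,
\[
 \P\Big(\int_0^ug(\widetilde X_v)\,\d v\le t\Big)
 \le\|\eta\|_2\exp\Big(-\frac\gamma\chi\big(\sqrt u-\sqrt{t/a}\,\big)^2\Big).
\]
\end{lemma}

\begin{proof}
We may assume that $g$ is bounded, since truncation increases the probability and
the constants converge. For $w\in L^2(\mu)$ put $\bar w:=\E_\mu(gw)/a$. The
Cauchy--Schwarz inequality gives $\bar w^2\le\E_\mu(gw^2)/a$ and
$(\bar w-\E_\mu(w))^2\le(\chi-1)\Var_\mu(w)$. Hence
$\|w-\bar w\|_2^2\le\chi\Var_\mu(w)\le(\chi/\gamma)\,\mathcal E(w)$. For every
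$\theta>0$ it follows that
\[
 \|w\|_2^2\le\Big(\sqrt{\E_\mu(gw^2)/a}+\sqrt{(\chi/\gamma)\,\mathcal E(w)}\Big)^2
 \le\Big(\frac1{\theta a}+\frac\chi\gamma\Big)
 \big(\theta\,\E_\mu(gw^2)+\mathcal E(w)\big).
\]
So the self-adjoint operator $I-K+\theta g$ is bounded below by
$\beta:=(1/(\theta a)+\chi/\gamma)^{-1}$. By Markov's inequality and the
Feynman--Kac formula, the probability in question is at most
\[
 e^{\theta t}\big\langle\eta,e^{-u(I-K+\theta g)}1\big\rangle_\mu
 \le\|\eta\|_2\,e^{\theta t-u\beta}.
\]
The choice $1+\theta a\chi/\gamma=\sqrt{ua/t}$ gives the stated exponent.
\end{proof}

\end{document}
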